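\documentclass[a4paper,12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\stackrel{\mathrm p}{\longrightarrow}}

\title{\Large RANDOM SUBSAMPLING OF NOISE POWER\\ UNDER SIGNALS OF FINITE CUBIC VARIATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract.} The dynamic range of a recording can be measured through the distribution of its noise power over short blocks. Coretto and Giordano estimate this distribution by random subsampling, for a twice continuously differentiable signal and stationary $\alpha$-mixing noise with $4+2\delta$ moments. We find the exact regularity that the problem requires. Under their noise assumption, consistency for all diverging block lengths $b=o(n)$ is attainable over signals of finite $q$-variation if and only if $q\le 3+1/(1+\delta)$. In particular, one procedure with no unknown tuning works for every $\delta$ and every signal of finite cubic variation, such as a H\"older function of order $1/3$. It also allows an equally rough noise level. Beyond the threshold we find the critical order of the block length and the minimax rate for the noise variance. The procedure corrects a difference statistic by cosines of local means. Quadratic estimators cannot attain its rate.

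\noindent{\bf AMS2020:} 62G09 (primary); 62G08, 62M10, 62C20 (secondary)
\end{quote}

\section{Introduction}

A recorded sound is often modelled as a deterministic wave plus a stochastic term that carries the transient energy. \citet{CG} proposed to measure the dynamic range (DR) of the recording through the variance of this term over short blocks. Since the sample size $n$ is very large, they draw $K$ blocks of length $b$ at random and remove the signal inside each block by kernel smoothing. Their main result (Proposition 2 of the preprint) states that the resulting subsampling distribution is consistent whenever $K\to\infty$, $b\to\infty$ and $b/n\to0$. It requires a signal with two continuous derivatives and a constant noise level. The extension to long-memory linear noise by \citet{GC} keeps both requirements.

Rough signals have been studied mainly for point estimation of the variance. With independent errors, equispaced design and a H\"older signal of order $\beta$, the optimal rate is $\max(n^{-1/2},n^{-2\beta})$ \citep{WBCL,SGWH}; for recent work on random designs see \citet{AL} and \citet{DMRW}. With dependent errors, difference-based estimators are available for smooth signals and autoregressive noise \citep{HVK}, and for piecewise H\"older signals and finitely dependent noise \citep{TM}. \citet{JLZ} treat semimartingale signals with polynomially $\rho$-mixing noise, and \citet{Chan} treats the long-run variance under piecewise Lipschitz signals. These estimators for dependent noise are built on quadratic forms in the data. We know of no earlier result that identifies the necessary regularity under a mixing condition.

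This paper makes three contributions. First, we construct a block statistic for which the conclusion of \citet{CG} holds, under their conditions on the noise and on $K$ and $b$, for every signal of finite cubic variation. The noise may also be multiplied by an envelope of finite cubic variation (Proposition~\ref{p:main}). Second, we prove a converse that applies to all procedures. For each value of the mixing parameter, the two results give the exact admissible roughness, and beyond it the critical order of $b$ (Proposition~\ref{p:lower} and Corollary~\ref{c:threshold}). Third, we obtain the minimax rate for the noise variance and show that quadratic forms miss it (Proposition~\ref{p:minimax}). This explains why the block statistic has to change.

Several ingredients are borrowed. Blockwise processing is the idea of \citet{CG}, and the subsampling argument follows \citet{PR}. Local averaging is used as in the pre-averaging method of \citet{JLMPV}. Cosines replace squared increments in the volatility estimators of \citet{TT} and \citet{JT}, where their purpose is to control jumps. Disguising noise as a random signal is the lower bound device of \citet{WBCL}, and matching second moments to defeat quadratic estimators is also used by \citet{Yap}. The new step is a telescoping sum of cosines over dyadic lags, which exploits the mixing condition beyond the decay of covariances.

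Sections \ref{s:back} and \ref{s:model} give the background and the model. Section~\ref{s:est} contains the method and the main results, and Section~\ref{s:dr} applies them to the DR statistic. Section~\ref{s:concl} concludes. Proofs are collected in the Appendix.

\section{Background concepts: roughness and block power}\label{s:back}

For $q\ge1$, the $q$-variation of $f:[0,1]\to\mathbb R$ is
\[
\|f\|_{(q)}=\sup_{0\le x_0<\dots<x_k\le1}\Big(\sum_{j=1}^k|f(x_j)-f(x_{j-1})|^q\Big)^{1/q}.
\]
It is nonincreasing in $q$, and it is finite if $f$ is H\"older of order $1/q$. Finite cubic variation ($q=3$) covers the H\"older functions of order $1/3$, all functions of bounded variation, almost all Brownian paths, and sums of these. Infinitely many jumps are allowed.

The power of a sequence $u_1,\dots,u_n$ over the block of length $b$ starting at $t$ is
\[
V_{n,b,t}=\frac1{b-1}\sum_{l=t}^{t+b-1}(u_l-\bar u_{b,t})^2,
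\]
where $\bar u_{b,t}$ is the block mean. Throughout, $I$ is uniform on $\{1,\dots,n-b+1\}$ and independent of the data. The distribution of power is
\[
F_{n,b}(x)=\mathrm P(V_{n,b,I}\le x).
\]
For stationary, weakly dependent noise its spread is of order $b^{-1/2}$. To estimate it in the supremum norm, the signal must therefore be removed with an error that is $o(b^{-1/2})$.

\section{Modelling of signal and noise}\label{s:model}

We observe
\begin{equation}\label{e:model}
Y_l=s(l/n)+u_l,\qquad u_l=g(l/n)\,\eps_l,\qquad l=1,\dots,n,
\end{equation}
with an unknown signal $s$ and an unknown envelope $g$.

\medskip\noindent{\bf A1.} {\it For some $q\ge3$, $\|s\|_{(q)}$ and $\|g\|_{(q)}$ are finite, and $\inf g>0$.}

\medskip\noindent{\bf A2.} {\it The sequence $\{\eps_l\}_{l\in\mathbb Z}$ is strictly stationary and centred. For some $\delta>0$, $\E|\eps_0|^{4+2\delta}<\infty$ and the strong mixing coefficients satisfy $\sum_{k\ge1}\alpha(k)^{\delta/(2+\delta)}<\infty$.}

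\medskip
A2 is the noise assumption of \citet{CG}. Their model is the case $g\equiv1$, $s\in C^2[0,1]$, which satisfies A1 with $q=3$. The parameter $\delta$ enters our results through
\[
r=\frac{\delta}{1+\delta}\in(0,1).
\]
Put $\sigma^2=\E\eps_0^2$ and $V=\sum_{k\in\mathbb Z}\Cov(\eps_0^2,\eps_k^2)$, and let $V_n$ be the sample variance of $\eps_1,\dots,\eps_n$. Let $G$ be the $\mathrm{Normal}(0,V)$ distribution function. Under A2 and $V>0$, the central limit theorem of \citet{Ibr} states that $b^{-1/2}\sum_{l=1}^b(\eps_l^2-\sigma^2)$ converges in law to $G$. The condition $V>0$ is implicit in \citet{CG}, who use the continuity of $G$.

We write $B$ for a common upper bound on $\|s\|_{(q)}$, $\|g\|_{(q)}$, $\sup g$, $\|\eps_0\|_{4+2\delta}$ and the series in A2.

\section{Estimation}\label{s:est}

The procedure has an exponent $\kappa\in[r,1]$. The default $\kappa=1$ requires no knowledge of the model.

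\begin{quote}
{\bf Algorithm 1: blockwise cosine correction.}
\begin{enumerate}
\item Let $m$ be the largest power of two not exceeding $b^{\kappa/4}$.
\item Independently of the data, select $I_1,\dots,I_K$ uniformly in $\{1,\dots,n-b+1\}$, with or without replacement.
\item On each selected block compute $\hat V_{n,b,I_j}$ from \eqref{e:est} below.
\item Return the empirical distribution function $\tilde F_{n,b}$ of these $K$ values.
\end{enumerate}
\end{quote}
Only the selected blocks are read, and the total cost is $O(Kb)$ operations.

\subsection{Removing the signal}

Let $m\ge4$ be a power of two with $m^4\le b$. Divide the block starting at $t$ into cells
\[
J_i=\{t+(i-1)m,\dots,t+im-1\},\qquad 1\le i\le\lfloor b/m\rfloor .
\]
Let $X_i$ be the mean of the data on $J_i$, and let $W_i=m^{-1}\sum_{l\in J_i}(Y_l-X_i)^2$. Put $N=\lfloor b/m\rfloor-m$ and write $\av$ for $N^{-1}\sum_{i=1}^N$. For $k$ in the set of powers of two $\mathcal D=\{2,4,\dots,m/2\}$, define
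\[
\lambda_k=\sqrt{m/k},\qquad T(k,h)=\lambda_k^{-2}\av\cos\{\lambda_k(X_{i+h}-X_i)\}.
\]
The block statistic is
\begin{equation}\label{e:est}
\hat V_{n,b,t}=\av\Big\{W_i+\frac12(X_{i+m}-X_i)^2\Big\}-\sum_{k\in\mathcal D}\{T(k,k)-T(k,2k)\}.
\end{equation}

The first term compares cells that are $m^2$ observations apart. At this distance the noise correlation is negligible, but the signal increment is not. The second term estimates the signal contribution one dyadic lag at a time. To see how, take $g\equiv1$. Let $d$ be the signal part of $X_{i+h}-X_i$, and let $\phi$ be the characteristic function of the noise part of $X_i$. For $h\ge2$,
\[
\lambda^{-2}\E\cos\{\lambda(X_{i+h}-X_i)\}
=\lambda^{-2}|\phi(\lambda)|^2\cos(\lambda d)+O\big(\lambda^{-2}\alpha((h-1)m)\big).
\]
The main term is close to a constant minus $d^2/2$, and the constant cancels between two lags. Because the cosine is bounded, dependence enters through $\alpha$ itself rather than a fractional power of it, and it is further divided by $\lambda^2$. The noise in a cell mean has size $m^{-1/2}$, so $\lambda^2$ can be of order $m$ at the short lags, where dependence is strongest.

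\begin{proposition}\label{p:block}
Assume A1 and A2. Let $m\ge4$ be a power of two, let $m^4\le b\le n$, and put $\rho=(m/n)^{2/q}$. Then
\[
\E|\hat V_{n,b,I}-V_{n,b,I}|\le \eta_m\big(b^{-1/2}+m^{-2/r}\big)+C\big\{\rho+m\rho^{3/2}+b^{-1/2}(b/n)^{1/q}\big\}.
\]
Here $C$ depends only on $q,\delta,B$. The numbers $\eta_m\le C$ do not depend on $n$ or $b$, and for each fixed noise law they tend to zero as $m\to\infty$.
\end{proposition}

\subsection{Random subsampling}

Let $\ell_t=b^{-1}\sum_{l=t}^{t+b-1}g(l/n)^2$ and
\[
\tilde G_{n,b}(x)=\frac1K\sum_{j=1}^K\mathbf 1\Big\{\sqrt b\,\big(\hat V_{n,b,I_j}/\ell_{I_j}-V_n\big)\le x\Big\}.
\]
For $g\equiv1$ this is the subsampling distribution of \citet{CG}, with \eqref{e:est} in place of the variance of kernel residuals. The following is our main result.

\begin{proposition}\label{p:main}
Assume A1, A2 and $V>0$, and use Algorithm 1 with $\kappa\in[r,1]$. As $n\to\infty$, let $K\to\infty$, $b\to\infty$, $b/n\to0$ and
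\begin{equation}\label{e:b}
b^{q+\kappa}/n^4\to0 .
\end{equation}
Then $\sqrt b\,\E|\hat V_{n,b,I}-V_{n,b,I}|\to0$, and
\begin{equation}\label{e:cons}
\sup_x|\tilde G_{n,b}(x)-G(x)|\convp0,\qquad \sup_x|\tilde F_{n,b}(x)-F_{n,b}(x)|\convp0 .
\end{equation}
Condition \eqref{e:b} is automatic if $q+\kappa\le4$. In particular, for $q=3$ and $\kappa=1$ the conclusions hold for every $\delta>0$ and every diverging $b=o(n)$.
\end{proposition}

Let $\tilde x(\gamma)=\inf\{x:\tilde F_{n,b}(x)\ge\gamma\}$ for $\gamma\in(0,1)$.

\begin{corollary}\label{c:quant}
Under the conditions of Proposition~\ref{p:main}, $F_{n,b}(\tilde x(\gamma))\convp\gamma$. If $g\equiv1$, then
\[
\sqrt b\,\{\tilde x(\gamma)-\sigma^2\}\convp G^{-1}(\gamma),
\]
and the unobservable $V_n$ in $\tilde G_{n,b}$ can be replaced by $\tilde x(1/2)$.
\end{corollary}

\subsection{Optimality}

When $g\equiv1$ we have $\tilde G_{n,b}(x)=\tilde F_{n,b}(V_n+x/\sqrt b)$, while $F_{n,b}(V_n+x/\sqrt b)$ tends to $G(x)$ uniformly, in probability. The two statements in \eqref{e:cons} are then equivalent, whichever estimator plays the role of $\tilde F_{n,b}$. So it is enough to give a converse to the second one.

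\begin{proposition}\label{p:lower}
Fix $q\ge3$ and $\delta>0$. Let $b\to\infty$, $b/n\to0$ and
\[
\limsup_{n\to\infty} b^{q+r}/n^4=\infty .
\]
Let $\hat F_n$ be any sequence of distribution functions computed from $Y_1,\dots,Y_n$, possibly with randomization. Then there are a continuous $s$ of finite $q$-variation and a Gaussian noise satisfying A2 with this $\delta$ and with $V>0$, neither depending on $n$, such that for $g\equiv1$
\[
\sup_x|\hat F_n(x)-F_{n,b}(x)|\quad\text{does not tend to zero in probability.}
\]
If $b^{q+r}/\{n^4(\log n)^{2q}\}$ is unbounded, $s$ can be taken H\"older of order $1/q$.
\end{proposition}

Compare this with Proposition~\ref{p:main} for $\kappa=r$, a choice that does not use $q$. When $q+r>4$, the critical order of the block length is $n^{4/(q+r)}$.

\begin{corollary}\label{c:threshold}
Fix $\delta>0$ and consider noise satisfying A2 and $V>0$. The following two statements are equivalent:
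\begin{enumerate}
\item[(i)] for every diverging $b=o(n)$, some estimator of $F_{n,b}$ is consistent in the supremum norm for all such noises and all $s,g$ satisfying A1 with exponent $q$;
\item[(ii)] $q\le3+1/(1+\delta)$.
\end{enumerate}
If finite $q$-variation is replaced by H\"older continuity of order $\beta\in(0,1]$, the condition is $\beta\ge(1+\delta)/(4+3\delta)$. Hence $q=3$ and $\beta=1/3$ are the best exponents valid for every $\delta$.
\end{corollary}

The same statistic is optimal for point estimation. Let $\mathcal P$ be the class of models \eqref{e:model} with $g\equiv1$ that satisfy A1 and A2, and in which $\|s\|_{(q)}$, $\|\eps_0\|_{4+2\delta}$ and the series in A2 are at most a given $B>0$.

\begin{proposition}\label{p:minimax}
Let $\bar q=\max(4,q+r)$. There are $c,C>0$, depending only on $q,\delta,B$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] With the infimum taken over all estimators,
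\[
c\,n^{-2/\bar q}\le\inf_{\hat\sigma^2}\sup_{\mathcal P}\E|\hat\sigma^2-\sigma^2|\le C\,n^{-2/\bar q}.
\]
The upper bound is attained by $\hat V_{n,n,1}$, with $m$ the largest power of two not exceeding $n^{r/\bar q}$.
\item[(ii)] Every quadratic form $\hat\sigma^2=\sum_{l,l'}a_{ll'}Y_lY_{l'}$ with non-random coefficients satisfies
\[
\sup_{\mathcal P}|\E\hat\sigma^2-\sigma^2|\ge c\,n^{-2/(q+2r)} .
\]
\end{enumerate}
\end{proposition}

Part (ii) covers difference-based estimators, variances of kernel residuals at a non-random bandwidth, and their averages over blocks. All of them lose a power of $n$ when $q+2r>4$. For example, if $q=3$ and $\delta>1$, none has risk $O(n^{-1/2})$ over $\mathcal P$, whereas \eqref{e:est} does.

\section{Dynamic range statistic}\label{s:dr}

The median stochastic DR of \citet{CG} is the median block power in decibels, with the sign reversed. With Algorithm 1 it becomes
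\[
\mathrm{MeSDR}=-10\log_{10}\tilde x(1/2).
\]
The statistic \eqref{e:est} need not be positive, but Corollary~\ref{c:quant} shows that $\tilde x(1/2)>0$ with probability tending to one. For $g\equiv1$ the same corollary gives
\[
\mathrm{MeSDR}=-10\log_{10}\sigma^2+o_p(b^{-1/2}).
\]
When the level varies there is no single variance to estimate. In that case the corollary says that the true power of a randomly chosen block in an independent realization lies below $\tilde x(1/2)$ with probability tending to $1/2$. Thus the statistic keeps its meaning for recordings with loud and quiet passages.

\section{Concluding Remarks}\label{s:concl}

Under A2, the distribution of block power can be estimated without any derivative of the signal, and Corollary~\ref{c:threshold} gives the exact requirement. The H\"older threshold moves from $1/4$, its value for independent errors, to $1/3$ as the mixing condition weakens.

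When $q+r>4$, Propositions \ref{p:main} and \ref{p:lower} leave open the boundary case $0<\limsup b^{q+r}/n^4<\infty$. We do not treat the long-memory noise of \citet{GC}. Our results are theoretical, and we make no claim about the performance of \eqref{e:est} at the block lengths used in audio practice.

\appendix
\section*{\centering Appendix}

Put $p=4+2\delta$ and $\theta=(2+\delta)/\delta>1$. Then
\[
1-4/p=1/\theta,\qquad \theta(1-2/p)=1/r,\qquad 1+\theta=2/r .
\]
For $x>0$ let $\alpha(x)=\alpha(\lceil x\rceil)$ and $a(x)=\alpha(x)^{1/\theta}$, and put $a(0)=1$. By A2, $a$ is nonincreasing and integrable. The symbols $C$ and $\eta_m$ have the properties stated in Proposition~\ref{p:block} and may change from line to line.

We use the inequality of \citet{Dav}. If $A$ is a function of $\{\eps_l:l\le j\}$ and $A'$ is a function of $\{\eps_l:l\ge j+k\}$, then
\begin{equation}\label{e:dav}
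|\Cov(A,A')|\le C\alpha(k)^{1-1/x-1/y}\|A\|_x\|A'\|_y
\end{equation}
for $x,y\in(1,\infty]$ with $1/x+1/y<1$. It extends to complex variables by taking real and imaginary parts. It shows that the autocovariances of $\eps_l$ and of $\eps_l^2$ are at most $Ca(k)$ in modulus. Hence, for non-random $c_l$,
\begin{equation}\label{e:lin}
\Var\Big(\sum c_l\eps_l\Big)+\Var\Big(\sum c_l\eps_l^2\Big)\le C\sum c_l^2 .
\end{equation}
Also $ka(k)\le2\sum_{j\ge k/2}a(j)$, so
\begin{equation}\label{e:alpha}
\alpha(x)\le\eta_m x^{-\theta}\qquad(x\ge m).
\end{equation}

In Lemmas \ref{l:sig}--\ref{l:cos} the conditions of Proposition~\ref{p:block} are in force. They give $b-Nm\le2m^2$ and $b/2\le Nm\le b$. Write $s_l=s(l/n)$ and $g_l=g(l/n)$. Let $\mu_i$ and $e_i$ be the means of $s_l$ and $u_l$ over $J_i$. Then $X_i=\mu_i+e_i$, and $\E e_i^2\le C/m$ by \eqref{e:lin}. Define
\[
d_{i,h}=\mu_{i+h}-\mu_i,\qquad
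\Delta_{i,h}^2=\frac1m\sum_{l\in J_i}(g_{l+hm}-g_l)^2,\qquad
w_i=\frac1m\sum_{l\in J_i}(s_l-\mu_i)^2 .
\]
Let $O_t$ be the oscillation of $g_l$ over the block starting at $t$.

\begin{lemma}\label{l:sig}
For the block starting at $I$ and $1\le h\le m$,
\begin{gather*}
\E\av(d_{i,h}^2+\Delta_{i,h}^2)\le Ch^{2/q}\rho\le Cm^{-4/q},\qquad \E\av|d_{i,h}|^3\le Ch\rho^{3/2},\\
\E\av w_i\le C\rho,\qquad \E O_I\le C(b/n)^{1/q}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $f$ be $s$ or $g$, and let $1\le k\le m^2$. Grouping indices by their residue modulo $k$ gives $\sum_{l\le n-k}|f_{l+k}-f_l|^q\le kB^q$. A given index belongs to the random block with probability at most $\min\{1,b/(n-b+1)\}\le2b/n$. By Jensen's inequality,
\[
\E\frac1{Nm}\sum_{l=I}^{I+Nm-1}|f_{l+k}-f_l|^j\le(4B^qk/n)^{j/q},\qquad j=2,3 .
\]
Take $k=hm$ and apply Jensen's inequality within each cell. Since $q\ge3$ and $m^2/n\le m^{-2}$, this gives the first line. The bound for $w_i$ follows from the same display and the identity $w_i=m^{-2}\sum_{l<l'}(s_{l'}-s_l)^2$, where $l,l'\in J_i$. Finally, grouping starting points modulo $b$ gives $\sum_tO_t^q\le bB^q$. Since also $O_t\le B$, we get $\E O_I^q\le2B^qb/n$.
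\end{proof}

\begin{lemma}\label{l:noise}
For every fixed block, $\E e_i^4\le\eta_m/m$ and $\E|\av e_ie_{i+m}|\le\eta_m(m^{-2/r}+b^{-1/2})$.
\end{lemma}

\begin{proof}
Let $l_1\le\dots\le l_4$, and let $j$ be the largest of the three successive gaps. Then
\begin{equation}\label{e:cum}
|\operatorname{cum}(\eps_{l_1},\dots,\eps_{l_4})|\le Ca(j).
\end{equation}
This is clear for $j=0$. Otherwise split the variables at that gap. The cumulant equals the covariance between the products on the two sides, minus products of covariances, each of which has a factor that crosses the gap. Each term is at most $C\alpha(j)^{1-4/p}$ by \eqref{e:dav}.

A cell contains at most $Cm(j+1)^2$ quadruples with largest gap $j$. By dominated convergence,
\[
\E e_i^4\le\frac C{m^2}+\frac Cm\sum_{j=0}^{m-1}\Big(\frac{j+1}m\Big)^2a(j)\le\frac{\eta_m}m .
\]

The cells $J_i$ and $J_{i+m}$ are at least $m^2/2$ apart. By \eqref{e:dav} and \eqref{e:alpha},
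\[
|\E e_ie_{i+m}|\le C\alpha(m^2/2)^{1-2/p}\le\eta_m m^{-2/r}.
\]
For the variance, put $c(h)=B^2m^{-2}\sum_{l,l'=1}^m|\Cov(\eps_l,\eps_{l'+hm})|$. This bounds $|\Cov(e_i,e_{i+h})|$, and $\sum_{h\in\mathbb Z}c(h)\le C/m$. For $h\ge0$, a quadruple meeting both $J_i$ and $J_{i+h+m}$ has largest gap at least $(h+m-1)m/3$. So \eqref{e:cum} gives
\[
|\Cov(e_ie_{i+m},e_{i+h}e_{i+h+m})|\le c(h)^2+c(h+m)c(h-m)+Ca\big((h+m-1)m/3\big).
\]
The sum of the right side over $h\ge0$ is at most $Cm^{-2}+Cm^{-1}\int_{(m-2)m/3}^\infty a(x)\,dx\le\eta_m/m$. Hence $\Var(\av e_ie_{i+m})\le\eta_m/b$.
\end{proof}

\begin{lemma}\label{l:cos}
Fix a block, $k\in\mathcal D$ and $h\in\{k,2k\}$. Put $\lambda=\lambda_k$ and $\phi_i=\E\exp(\iota\lambda e_i)$, where $\iota^2=-1$. Then $|1-\phi_i|\le C/k$, and
\begin{gather}
\E T(k,h)=\av\Big\{\frac{|\phi_i|^2+|\phi_{i+h}|^2}{2\lambda^2}-\frac{d_{i,h}^2}2+R_i\Big\},\label{e:mean}\\
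|R_i|\le\frac Ck(d_{i,h}^2+\Delta_{i,h}^2)+\lambda|d_{i,h}|^3+\eta_m m^{-2/r}k^{1-\theta},\label{e:rem}\\
\Var T(k,h)\le\frac Cb\Big\{\eta_m(k/m)^{1/2}+m^{1-\theta}+m^{-1}+\av d_{i,h}^2\Big\}.\label{e:var}
\end{gather}
\end{lemma}

\begin{proof}
Since $e_i$ is centred, $|1-\phi_i|\le\lambda^2\E e_i^2/2\le C/k$. Put $v_i=\exp(\iota\lambda d_{i,h})$, and note that $\lambda\ge1$.

\emph{The mean.} Abbreviate $d=d_{i,h}$ and $\Delta=\Delta_{i,h}$. By stationarity, $e_{i+h}$ has the law of $e'=m^{-1}\sum_{l\in J_i}g_{l+hm}\eps_l$, and $\E(e'-e_i)^2\le C\Delta^2/m$ by \eqref{e:lin}. The derivative of $x\mapsto\exp(\iota x)-\iota x$ has modulus at most $|x|$. Therefore
\[
|\phi_{i+h}-\phi_i|\le\lambda^2\E\{|e'-e_i|(|e'|+|e_i|)\}\le C\Delta/k .
\]
Write $v_i\phi_{i+h}-\phi_i=(v_i-1)+z$, where $z=(v_i-1)(\phi_{i+h}-1)+\phi_{i+h}-\phi_i$. Then $|v_i-1|\le\lambda|d|$ and $|z|\le C\lambda(|d|+\Delta)/k$. Moreover $|v_i-1|^2=2(1-\cos\lambda d)$ differs from $\lambda^2d^2$ by at most $|\lambda d|^3$. It follows that
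\begin{equation}\label{e:sq}
\big|\lambda^{-2}|v_i\phi_{i+h}-\phi_i|^2-d^2\big|\le C(d^2+\Delta^2)/k+\lambda|d|^3 .
\end{equation}
The two cells are at least $(h-1)m\ge km/2\ge m$ apart. By \eqref{e:dav} for bounded variables and by \eqref{e:alpha},
\[
\lambda^{-2}\big|\E\cos\{\lambda(X_{i+h}-X_i)\}-\re(v_i\phi_{i+h}\bar\phi_i)\big|
\le\frac km\,\eta_m(km)^{-\theta}=\eta_m m^{-2/r}k^{1-\theta}.
\]
Combine this with \eqref{e:sq} and the identity
\[
2\re(v_i\phi_{i+h}\bar\phi_i)=|\phi_i|^2+|\phi_{i+h}|^2-|v_i\phi_{i+h}-\phi_i|^2
\]
to obtain \eqref{e:mean} and \eqref{e:rem}.

\emph{The variance.} Let $U_i=\exp(\iota\lambda e_i)-\phi_i$, which is centred and bounded by $2$. Up to a non-random term, $\cos\{\lambda(X_{i+h}-X_i)\}$ equals
\begin{equation}\label{e:three}
\re(U_{i+h}+U_i)+\re\big\{(v_i\bar\phi_i-1)U_{i+h}+(v_i\phi_{i+h}-1)\bar U_i\big\}+\re(v_iU_{i+h}\bar U_i).
\end{equation}
Put $\Lambda=\sum_{j\ge1}\alpha(jm)\le Cm^{-\theta}$ and $\nu=\max_i\E\min(1,\lambda^4e_i^4)$. By Lemma~\ref{l:noise},
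\[
\nu\le\lambda^3\max_i\E|e_i|^3\le\lambda^3\max_i(\E e_i^2\,\E e_i^4)^{1/2}\le\eta_m\lambda^3/m .
\]
The bounds $1-\cos x\le\min(2,x^2/2)$ and $|\exp(\iota x)-1|\le\min(2,|x|)$ give
\[
\Var(\re U_i)\le C\nu,\qquad \E|U_i|^4\le C\nu,\qquad \E|U_i|^2\le C\lambda^2/m .
\]
Suppose that $A_i$ is a function of the noise in $J_i$, $|A_i|\le2$, and $c_i$ is non-random. Using Cauchy--Schwarz at lags $0$ and $1$ and \eqref{e:dav} at larger lags, we get
\[
\Var(\av c_iA_i)\le CN^{-1}\big(\max_i\Var A_i+\Lambda\big)\av|c_i|^2 .
\]
The same holds with the cells shifted by $h$. Thus the average of the first term in \eqref{e:three} has variance at most $C(\nu+\Lambda)/N$. In the second term the coefficients are at most $\lambda|d_{i,h}|+C\lambda m^{-1/2}$ in modulus, and $\Lambda\le C\lambda^2/m$. Its average therefore has variance at most $C\lambda^4(Nm)^{-1}(\av d_{i,h}^2+m^{-1})$.

For the third term let $P_i=U_{i+h}\bar U_i$. We claim that
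\[
|\Cov(P_i,P_{i+j})|\le C\times
\begin{cases}
\nu,& j=0,1,\\
\alpha((j-1)m),&2\le j\le h,\\
\alpha((h-1)m),&h<j\le2h,\\
\alpha((j-h-1)m),&j>2h .
\end{cases}
\]
The first case is Cauchy--Schwarz, and the last is \eqref{e:dav}. In the middle cases, the centred factor $\bar U_i$ in $\E P_i\bar P_{i+j}$ is separated from the other three factors by $\min(j,h)-1$ cells, so \eqref{e:dav} applies to it. In addition $|\E P_i|\le C\alpha((h-1)m)$. This proves the claim. Monotonicity gives $h\,\alpha((h-1)m)\le2\Lambda$, so the bounds sum over $j$ to at most $C(\nu+\Lambda)$. The average of the third term thus has variance at most $C(\nu+\Lambda)/N$.

Multiplying the three variance bounds by $\lambda^{-4}$ and using $Nm\ge b/2$ gives \eqref{e:var}.
\end{proof}

\paragraph{Proof of Proposition \ref{p:block}.}
Let $\Gamma$ be the sum over $\mathcal D$ in \eqref{e:est}. Let $S$ be the mean of $u_l^2$ over the first $Nm$ points of the block, and let $S^*$ be its mean over the whole block. Expanding the squares gives
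\begin{equation}\label{e:dec}
\hat V_{n,b,t}=S+\av w_i+L+\tfrac12\av(e_{i+m}^2-e_i^2)-\av e_ie_{i+m}+\big\{\tfrac12\av d_{i,m}^2-\Gamma\big\},
\end{equation}
where
\[
L=\av\Big\{\frac2m\sum_{l\in J_i}(s_l-\mu_i)u_l+d_{i,m}(e_{i+m}-e_i)\Big\}.
\]
We take $t=I$ and bound the terms in turn. Note that $m/b\le m^{-1}b^{-1/2}$.

By \eqref{e:lin}, $\E|V_{n,b,I}-S^*|\le C/b$. Next, $S-S^*=\sum c_lu_l^2$ with
\[
\sum c_l=0,\qquad \sum|c_l|\le\frac{4m^2}b,\qquad \sum c_l^2=\frac1{Nm}-\frac1b\le\frac{4m^2}{b^2}.
\]
Given $I$, its mean is at most $Cm^2O_I/b$ in modulus and its standard deviation is at most $Cm/b$. By Lemma~\ref{l:sig},
\[
\E|S-V_{n,b,I}|\le Cb^{-1/2}(b/n)^{1/q}+\eta_mb^{-1/2}.
\]
By \eqref{e:lin}, $\E(L^2\mid I)\le Cb^{-1}\av(w_i+d_{i,m}^2)$, so $\E|L|\le Cb^{-1/2}m^{-2/q}$. The sum in $\av(e_{i+m}^2-e_i^2)$ telescopes to $2m$ terms, so this average has $L^1$ norm at most $C/N\le Cm/b$. The terms $\av w_i$ and $\av e_ie_{i+m}$ are covered by Lemmas \ref{l:sig} and \ref{l:noise}.

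It remains to bound the braces in \eqref{e:dec}. Subtract \eqref{e:mean} for $h=2k$ from \eqref{e:mean} for $h=k$. The characteristic functions contribute
\[
\frac1{2\lambda_k^2}\av\big(|\phi_{i+k}|^2-|\phi_{i+2k}|^2\big).
\]
The sum telescopes to $k$ differences, each at most $C/k$ in modulus. So the contribution is at most $C/(N\lambda_k^2)\le Ck/b$. The squared signal increments telescope over $k\in\mathcal D$ to $\frac12\av(d_{i,m}^2-d_{i,2}^2)$. By \eqref{e:rem} and Lemma~\ref{l:sig},
\begin{align*}
\E\big|\tfrac12\av d_{i,m}^2-\E(\Gamma\mid I)\big|
&\le C\rho+C\sum_{k\in\mathcal D}\Big\{\frac kb+k^{2/q-1}\rho+\sqrt{mk}\,\rho^{3/2}+\eta_mm^{-2/r}k^{1-\theta}\Big\}\\
&\le C(m/b+\rho+m\rho^{3/2})+\eta_mm^{-2/r},
\end{align*}
because the sums are geometric, $q>2$ and $\theta>1$. Finally, by \eqref{e:var} and Lemma~\ref{l:sig},
\[
\E|\Gamma-\E(\Gamma\mid I)|\le\frac C{\sqrt b}\sum_{k\in\mathcal D}\Big\{\eta_m(k/m)^{1/4}+m^{(1-\theta)/2}+m^{-1/2}+m^{-2/q}\Big\}\le\frac{\eta_m}{\sqrt b},
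\]
since $\mathcal D$ has fewer than $\log_2m$ elements. Adding the bounds proves the result. \qed

\paragraph{Proof of Proposition \ref{p:main}.}
We have $m\to\infty$, and $\sqrt b\,m^{-2/r}\le C$ because $\kappa\ge r$. By \eqref{e:b},
\[
\sqrt b\,\rho\le(b^{q+\kappa}/n^4)^{1/(2q)}\to0,\qquad m\rho^{1/2}\le(\sqrt b\,\rho)^{1/2}\to0 .
\]
Proposition~\ref{p:block} now gives the first assertion.

Put $Z_t=b^{-1/2}\sum_{l=t}^{t+b-1}(\eps_l^2-\sigma^2)$. For the block starting at $t$,
\[
\sqrt b\,S^*-\ell_t(\sqrt b\,\sigma^2+Z_t)=b^{-1/2}\sum_{l=t}^{t+b-1}(g_l^2-\ell_t)(\eps_l^2-\sigma^2),
\]
which has $L^2$ norm at most $CO_t$ by \eqref{e:lin}. Since $\E O_I\to0$,
\begin{equation}\label{e:approx}
\sqrt b\,V_{n,b,I}\ \text{ and }\ \sqrt b\,\hat V_{n,b,I}\quad\text{both equal}\quad \ell_I(\sqrt b\,\sigma^2+Z_I)+o_p(1).
\end{equation}

Let $A_t$ denote either $Z_t$ or $\ell_t(\sqrt b\,\sigma^2+Z_t)$. Let $H$ be the distribution function of $A_I$, and let $\tilde H$ be the empirical distribution function of $A_{I_1},\dots,A_{I_K}$. Given the noise, $\tilde H(x)$ has mean $(n-b+1)^{-1}\sum_t\mathbf 1\{A_t\le x\}$ and variance at most $1/(4K)$, under either sampling scheme. Since $A_t$ depends only on the noise in its block,
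\[
\E\{\tilde H(x)-H(x)\}^2\le\frac1{4K}+\frac2{n-b+1}\Big(b+\sum_{k=1}^n\alpha(k)\Big)\to0
\]
uniformly in $x$. The same bound holds for left limits. Apply it at the quantiles of $H$ of orders $j/M$, $1\le j<M$, use monotonicity, and let $M\to\infty$. This gives $\sup_x|\tilde H(x)-H(x)|\convp0$.

The $Z_t$ have a common law that converges to the continuous law $G$, and $\ell_t\ge\inf g^2>0$. Conditioning on $I$ therefore gives
\begin{equation}\label{e:anti}
\lim_{y\downarrow0}\ \limsup_{n\to\infty}\ \sup_x\{H(x+y)-H(x-y)\}=0 .
\end{equation}
Now let $A'_t$ be any variables with $A'_I-A_I\convp0$. The empirical distribution function of the $A'_{I_j}$ lies between $\tilde H(x-y)-D$ and $\tilde H(x+y)+D$, where $D$ is the fraction of $j$ with $|A'_{I_j}-A_{I_j}|>y$. We have $\E D=\mathrm P(|A'_I-A_I|>y)\to0$. By \eqref{e:anti}, this empirical distribution function is uniformly close to $H$ in probability. In the same way, the distribution function of $A'_I$ is uniformly close to $H$.

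For the first statement in \eqref{e:cons}, take $A_t=Z_t$ and $A'_t=\sqrt b(\hat V_{n,b,t}/\ell_t-V_n)$. Then $A'_I-A_I\convp0$ by \eqref{e:approx}, since $\E|V_n-\sigma^2|\le Cn^{-1/2}$ and $b/n\to0$. For the second, take the other choice of $A_t$, first with $A'_t=\sqrt b\,\hat V_{n,b,t}$ and then with $A'_t=\sqrt b\,V_{n,b,t}$. \qed

\paragraph{Proof of Corollary \ref{c:quant}.}
By \eqref{e:anti} and the last step above, the largest jump of $F_{n,b}$ tends to zero. Since $\tilde F_{n,b}(\tilde x(\gamma)-)\le\gamma\le\tilde F_{n,b}(\tilde x(\gamma))$, the first claim follows from \eqref{e:cons}. If $g\equiv1$, then $F_{n,b}(\sigma^2+x/\sqrt b)\to G(x)$ uniformly. Hence $G(\sqrt b\{\tilde x(\gamma)-\sigma^2\})\convp\gamma$, which gives the second claim. Taking $\gamma=1/2$ shows that $\sqrt b\{\tilde x(1/2)-V_n\}\convp0$. \qed

\bigskip
The lower bounds use a process that can be regarded either as signal or as noise. For an integer $m\ge1$ and independent standard normal variables $\chi_l$, put
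\begin{equation}\label{e:zeta}
\zeta_l=c_m\sum_{|j|<m}(m-|j|)\chi_{l-j},\qquad c_m^2=\frac3{m(2m^2+1)} .
\end{equation}
Then $\E\zeta_l^2=1$. For $n\ge\max(m,2)$, let $f$ be the piecewise linear function on $[0,1]$ with $f(l/n)=\zeta_l$, $0\le l\le n$.

\begin{lemma}\label{l:gauss}
(i) $\E(\|f\|_{(q)}+\sup|f|)\le C(n/m)^{1/q}$. The H\"older constant of $f$ of order $1/q$ has expectation at most $C(n/m)^{1/q}\sqrt{\log n}$.

(ii) Let $\zeta^{(j)}$ be independent processes \eqref{e:zeta} with parameters $m_j$, let $\xi$ be an independent standard Gaussian white noise, and let $\sum_jm_j\tau_j^2<\infty$. The mixing coefficients of $\xi+\sum_j\tau_j\zeta^{(j)}$ satisfy
\[
\sum_{k\ge1}\alpha(k)^{1/\theta}\le3\sum_j\big(m_j^{2/r}\tau_j^2\big)^{1/\theta}.
\]
\end{lemma}

\begin{proof}
(i) We have $\E(\zeta_l-\zeta_{l-1})^2=2mc_m^2\le3/m^2$. For $1\le i\le\lceil n/m\rceil$ put
\[
H_i=|\zeta_{(i-1)m}|+\sum_{l=(i-1)m+1}^{im}|\zeta_l-\zeta_{l-1}| .
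\]
By Minkowski's inequality $\|H_i\|_q\le C$. Also $H_i$ bounds both $|f|$ and the total variation of $f$ on $[(i-1)m/n,im/n]\cap[0,1]$. In any partition, the increments inside this interval contribute at most $H_i^q$ to the sum of $q$th powers. An increment joining intervals $i$ and $i'$ contributes at most $2^{q-1}(H_i^q+H_{i'}^q)$, and each interval occurs at most twice in this way. Hence $\|f\|_{(q)}^q+\sup|f|^q\le C\sum_iH_i^q$, and the first bound follows by Jensen's inequality.

Next let $M^*=2\max_{0\le l\le n}|\zeta_l|+m\max_{1\le l\le n}|\zeta_l-\zeta_{l-1}|$. The Gaussian maximal inequality gives $\E M^*\le C\sqrt{\log n}$. The second bound follows from
\[
|f(x)-f(y)|\le M^*\min(1,n|x-y|/m)\le M^*(n|x-y|/m)^{1/q}.
\]

(ii) For a Gaussian sequence, $\alpha(k)$ is at most the supremum of the correlations between finite linear combinations of the variables with $l\le0$ and of those with $l\ge k$ \citep{KR}. Take two such combinations whose coefficient vectors have unit Euclidean norm. Both have variance at least one, because of $\xi$. Neither $\xi$ nor any $\zeta^{(j)}$ with $2m_j\le k$ contributes to their covariance. By Young's convolution inequality, a unit combination of the process \eqref{e:zeta} has variance at most $c_m^2m^4\le3m/2$. Therefore
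\[
\alpha(k)\le\frac32\sum_{j:\,2m_j>k}m_j\tau_j^2 .
\]
Use the subadditivity of $x\mapsto x^{1/\theta}$, sum over $k$, and recall that $1+\theta=2/r$.
\end{proof}

\paragraph{Proof of Proposition \ref{p:lower}.}
Choose $n_1<n_2<\cdots$ whose block lengths $b_j$ satisfy $b_j^{r/4}\ge2^j$ and $n_jb_j^{-(q+r)/4}\le4^{-j}$. Put $m_j=\lceil2^{-j}b_j^{r/4}\rceil$ and $\tau_j=b_j^{-1/4}$. Then $m_j\le n_j$, and
\begin{equation}\label{e:choice}
m_j^{2/r}\tau_j^2\le2^{2(1-j)/r},\qquad \tau_j(n_j/m_j)^{1/q}\le2^{-j/q}.
\end{equation}
Take $\xi$ and $\zeta^{(j)}$ as in Lemma~\ref{l:gauss}, and let $f_j$ interpolate $\zeta^{(j)}$ on the grid $l/n_j$. Let $\omega_j\in\{0,1\}$ be fair coins, independent of each other and of these processes. Define
\[
s=\sum_j(1-\omega_j)\tau_jf_j,\qquad \eps_l=\xi_l+\sum_j\omega_j\tau_j\zeta_l^{(j)} .
\]
By \eqref{e:choice} and Lemma~\ref{l:gauss}(i), the series for $s$ almost surely converges uniformly, and $s$ is continuous with finite $q$-variation. Given $\omega$, the signal and the noise involve disjoint sets of processes. Thus, given $(\omega,s)$, the noise is stationary Gaussian with variance $\sigma^2=1+\sum_j\omega_j\tau_j^2$. It satisfies A2 by \eqref{e:choice} and Lemma~\ref{l:gauss}(ii), and $V=2\sum_k\Cov(\eps_0,\eps_k)^2>0$.

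Suppose that $\hat F_n$ is consistent for almost every $(\omega,s)$, and let $\hat M_n$ be its lower median. For each such pair, $F_{n,b}(\sigma^2\pm b^{-1/2}/4)\to G(\pm1/4)$, and these limits lie on opposite sides of $1/2$. Hence
\[
\mathrm P\big(|\hat M_n-\sigma^2|\ge b^{-1/2}/2\ \big|\ \omega,s\big)\to0 .
\]
By dominated convergence, the unconditional probability also tends to zero.

At $n=n_j$, however, the $j$th component contributes $\tau_j\zeta_l^{(j)}$ to $Y_l$ for both values of $\omega_j$. So $\omega_j$ is independent of the pair $(\hat M_n,\sigma^2-\omega_j\tau_j^2)$. Given this pair, the two equally likely values of $\sigma^2$ are $\tau_j^2=b_j^{-1/2}$ apart. The unconditional probability is therefore at least $1/2$ at every $n_j$, a contradiction.

Under the stronger hypothesis, choose the subsequence so that also $n_j(\log n_j)^{q/2}b_j^{-(q+r)/4}\le4^{-j}$. Lemma~\ref{l:gauss}(i) then shows that $s$ is almost surely H\"older of order $1/q$. \qed

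\paragraph{Proof of Corollary \ref{c:threshold}.}
Condition (ii) is $q+r\le4$. If it holds, apply Proposition~\ref{p:main} with $\kappa=r$. If it fails, apply Proposition~\ref{p:lower} with $b=\lfloor n/\log n\rfloor$, for which the stronger hypothesis holds too. The H\"older statement follows by taking $q=\max(3,1/\beta)$. \qed

\paragraph{Proof of Proposition \ref{p:minimax}.}
\emph{Upper bound in (i).} The stated $m$ satisfies $m^4\le n$ and $m^{-2/r}\le Cn^{-2/\bar q}$. Since $\bar q-r\ge q$, we have $\rho\le n^{-2/\bar q}$ and $m\rho^{1/2}\le1$. Apply Proposition~\ref{p:block} with $b=n$, and use $\E|V_n-\sigma^2|\le Cn^{-1/2}\le Cn^{-2/\bar q}$.

\emph{Lower bound in (i).} Let $c_0>0$ be a sufficiently small constant. Two centred normal i.i.d.\ samples with variances $c_0^2$ and $c_0^2(1+n^{-1/2})$ have bounded Kullback--Leibler divergence. The two-point bound gives a risk of at least $cn^{-1/2}$.

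Next take $m=\lceil n^{r/(q+r)}\rceil$ and $\tau=c_0n^{-1/(q+r)}$, and consider the data $Y_l=c_0(\xi_l+\tau\zeta_l)$. They can be read as a model with $s=0$ and $\sigma^2=c_0^2(1+\tau^2)$. This model lies in $\mathcal P$ by Lemma~\ref{l:gauss}(ii). They can also be read, given $\zeta$, as a model with $s=c_0\tau f$ and $\sigma^2=c_0^2$. By Lemma~\ref{l:gauss}(i) and Markov's inequality, this model lies in $\mathcal P$ with probability at least $3/4$. Any estimate is at least $c_0^2\tau^2/2$ away from one of the two variances. Hence
\[
1\le\tfrac14+2\sup_{\mathcal P}\mathrm P\big(|\hat\sigma^2-\sigma^2|\ge c_0^2\tau^2/2\big),
\]
and the risk is at least $cn^{-2/(q+r)}$.

\emph{Part (ii).} Put $M=\lceil n^{2r/(q+2r)}\rceil$, $\pi_0=c_0M^{-\theta}$ and $\tau^2=c_0^2\pi_0^{1-2/p}$. Then $\tau^2$ is a constant multiple of $M^{-1/r}$, so it is of order $n^{-2/(q+2r)}$. Let $D_l$ be independent, equal to $1$ and to $-1$ with probability $\pi_0/(2M)$ each, and zero otherwise. In the first model, $s=0$ and
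\[
\eps_l=c_0\xi_l+c_0\pi_0^{-1/p}\sum_{j=0}^{M-1}D_{l-j},
\]
with $\xi$ independent of $D$. Rosenthal's inequality bounds the $p$th absolute moment of the sum by $C(\pi_0+\pi_0^{p/2})$, so $\|\eps_0\|_p\le Cc_0$. The past and the future share fewer than $M$ of the $D_l$, and these all vanish with probability at least $1-\pi_0$. Replacing them by zero in the future makes it independent of the past. Thus $\alpha(k)\le2\pi_0$ for $1\le k<M$, and $\alpha(k)=0$ for $k\ge M$. The series in A2 is at most $(2c_0)^{1/\theta}$, so the model lies in $\mathcal P$. Its noise variance is $c_0^2+\tau^2$, and
\begin{equation}\label{e:mom}
\E Y_lY_{l'}=c_0^2\mathbf 1\{l=l'\}+\tau^2(1-|l-l'|/M)_+ .
\end{equation}

In the second model, $\eps=c_0\xi$ and $s(x)=\tau R_{\lfloor(nx+U)/M\rfloor}$. Here the $R_j$ are fair signs, $U$ is uniform on $\{0,\dots,M-1\}$, and all are independent. For every realization,
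\[
\|s\|_{(q)}\le2\tau(n/M+1)^{1/q}\le Cc_0 ,
\]
so this model also lies in $\mathcal P$. Its noise variance is $c_0^2$. After averaging over $s$, its second moments are again \eqref{e:mom}. A quadratic form therefore has the same expectation in the two cases, while the variances differ by $\tau^2$. Its bias is at least $\tau^2/2$ in modulus for some member of $\mathcal P$. \qed

\end{document}
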